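\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gK}{\mathcal{K}}

\title{Optimal Communication for Non-Convex Federated Learning\\ under Periodic Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-convex federated learning with arbitrarily heterogeneous data, when client participation is balanced only in expectation over windows of $P$ rounds. If each client appears in a window with probability at least $p$, the Amplified SCAFFOLD algorithm of Crawshaw and Liu finds an $\epsilon$-stationary point with linear speedup in $\gO(Pp^{-1}\epsilon^{-2})$ rounds. Under the same assumptions, we give an algorithm, Dyadic SCAFFOLD, that keeps linear speedup and needs $\gO(Pp^{-1/2}\epsilon^{-2})$ rounds. For cyclic participation with $N$ clients in $\bar K$ groups, $S$ clients per round, and $I\ge2$ stochastic gradients per client per round, its round complexity is
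\[
\gO\left(\frac{\Delta L\sigma^2}{SI\epsilon^4}+\frac{\Delta L}{\epsilon^2}\Big(\bar K+\frac{\sqrt N}{S}\Big)\right).
\]
The previous factor in the second term was $N/S$. The bound is new even for i.i.d.\ participation ($\bar K=1$), where the best factor known to be compatible with linear speedup was $1+N^{2/3}/S$, unless the loss of each sample is assumed to be smooth. For small $\epsilon$ we prove a lower bound for randomized algorithms that matches our complexity up to a universal constant.
\end{abstract}

\begin{table}[t]
\caption{Complexity of finding an $\epsilon$-stationary point with smooth local objectives, bounded variance, and no bound on heterogeneity. Every row has the form $R=\frac{\Delta L\rho^2\sigma^2}{I\epsilon^4}+\frac{\Delta L}{\epsilon^2}\Gamma$ up to constants, with $\rho^2=1/S$ in the first two settings. Our upper bounds are for $I\ge2$. For cyclic participation, \cite{CL} state $\Gamma=\bar KN/S$; we list the better value that their Corollary 1 gives with $p=S\bar K/N$.}
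\label{tab:complexity}
\begin{center}
\begin{tabular}{llc}
\toprule
Setting & Result & Communication factor $\Gamma$\\
\midrule
i.i.d.\ ($S$) & SCAFFOLD \cite{scaffold} & $(N/S)^{2/3}$\\
& SCAFFOLD-M \cite{cheng} & $1+N^{2/3}/S$\\
& Amplified SCAFFOLD \cite{CL} & $N/S$\\
& This paper (upper and lower bound) & $1+\sqrt N/S$\\
\midrule
Cyclic ($\bar K,S$) & Amplified SCAFFOLD \cite{CL} & $N/S$\\
& This paper (upper and lower bound) & $\bar K+\sqrt N/S$\\
\midrule
Periodic ($P,p,\rho$) & Amplified SCAFFOLD \cite{CL} & $P/p$\\
& This paper (upper and worst-case lower bound) & $P/\sqrt p$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Introduction}
In federated learning \cite{fedavg}, a server trains a model on data held by many clients, and only a few of them take part in each round. The server may have little control over which ones. Phones, for instance, tend to be available at night, so the available population rotates with the time of day. The cost of training is then the number of rounds the server has to wait, and we would like to know how this number depends on the participation pattern.

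Crawshaw and Liu \cite{CL} studied this question for periodic participation, where every client has the same expected weight over each window of $P$ rounds and appears in the window with probability at least $p$. Their algorithm, Amplified SCAFFOLD, finds an $\epsilon$-stationary point of a smooth non-convex objective in
\begin{equation}\label{eq:old}
R=\gO\left(\frac{\Delta L\rho^2\sigma^2}{I\epsilon^4}+\frac{\Delta LP}{p\,\epsilon^2}\right)
\end{equation}
rounds, however heterogeneous the data. Here $I$ is the number of stochastic gradients per client per round, and $1/\rho^2$ is the effective number of clients per round. The first term expresses linear speedup. The second term, which local computation does not reduce, charges $P/p$ rounds for each of the $\Delta L/\epsilon^2$ steps of gradient descent. That is the time needed to hear from a constant fraction of all clients.

We show that $P/\sqrt p$ rounds per step suffice, and that this is optimal. With exact gradients, a square root is what one would expect from recursive variance reduction for finite sums \cite{sarah,spider}. The difficulty is to obtain it together with linear speedup. A recursive estimator adds up many gradient differences. When the oracle is only assumed to have bounded variance, the noise in a difference need not shrink as its two endpoints approach each other, so the noise accumulates. Previous methods avoid this by assuming that the loss of each sample is smooth. Without that assumption, the best communication factor we know of that preserves linear speedup under i.i.d.\ sampling of $S$ out of $N$ clients is $1+N^{2/3}/S$ \cite{cheng}.

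We make two contributions, which Table \ref{tab:complexity} compares with earlier results.
\begin{itemize}
\item We propose Dyadic SCAFFOLD, which arranges gradient differences in a binary tree and spends a different number of windows on each level. Under the assumptions of \cite{CL} and for every $I\ge2$, it replaces $1/p$ in \eqref{eq:old} by $1+\sqrt{\omega/p}$, where $\omega\le1$ measures the variance of participation over a window. The first term of \eqref{eq:old} is unchanged, and no logarithmic factor appears. For $I=1$ we obtain $1+(\omega/p^2)^{1/3}$, which also improves on \eqref{eq:old}.
\item We prove a lower bound that matches the result for $I\ge2$ on a family of patterns that includes i.i.d.\ and cyclic participation. It applies to randomized algorithms with any number of adaptive local steps.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} states the assumptions. Section \ref{sec:alg} contains the algorithm and the results, and Section \ref{sec:conclusion} discusses what remains open. Complete proofs are in the appendices.

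\section{Related Work}\label{sec:related}

\textbf{Federated Optimization.} SCAFFOLD \cite{scaffold} removes the dependence on heterogeneity under i.i.d.\ participation by storing a control variate for each client, in the manner of SAGA \cite{saga}. Cheng et al.\ \cite{cheng} add momentum and obtain the factor $1+N^{2/3}/S$. They also obtain $1+\sqrt N/S$, but only under sample-wise smoothness. Other improvements use smoothness of samples, similarity of the clients' Hessians, or both \cite{patel,silver,silage,tovmasyan}. We assume neither.

\textbf{Client Participation.} The framework of random participation weights is due to Wang and Ji \cite{wangji}, and cyclic participation was analyzed for PL objectives by Cho et al.\ \cite{cho}. The closest work to ours is \cite{CL}, from which we take the assumptions and the idea of computing control variates over whole windows. Another line of work allows clients to participate at unequal rates \cite{gu,ying,xiang}. That setting is more general than ours, and our analysis uses equality of the expected weights in an essential way.

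\textbf{Variance Reduction.} Recursive gradient estimators were developed in SARAH \cite{sarah} and SPIDER \cite{spider}. ZeroSARAH \cite{zerosarah} and SILVER \cite{silver} replace their periodic full gradients by a table of stored gradients. Reference points at several time scales come from SNVRG \cite{snvrg}. Binary trees are a standard way to limit the accumulation of noise in private counting \cite{dwork}, and have been applied to gradient differences in private optimization \cite{asi,arora}. Our estimator combines these ideas. What we add is a schedule that controls gradient noise, client sampling error, and stale control variates at once, with only a constant overhead, and its analysis under dependent participation.

\textbf{Lower Bounds.} Carmon et al.\ \cite{carmon} and Arjevani et al.\ \cite{arjevani} use randomly rotated chain functions to prove the bounds $\Omega(\Delta L\epsilon^{-2})$ and $\Omega(\Delta L\sigma^2\epsilon^{-4})$. Dividing a chain among machines gives lower bounds on communication \cite{arjevanishamir,patel}. Peng, Tang, and Jia \cite{peng} recently proved that a sum of $n$ individually smooth functions requires $\Omega(\sqrt n\,\Delta L\epsilon^{-2})$ gradient calls, by spreading each link of the chain over all components. We use their idea. Their theorem counts oracle calls, whereas we count rounds in which a client may make many calls, so we give a separate construction that is insensitive to the number of local calls.

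\section{Problem Setup}\label{sec:setup}
There are $N$ clients with objectives $f_i:\R^d\to\R$, and $f=\frac1N\sum_{i=1}^Nf_i$. Client $i$ has a stochastic gradient oracle $\widetilde\nabla f_i(x;\xi)$, $\xi\sim\mathcal D_i$. Starting from $x_0$, we seek a random point $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$, which we call $\epsilon$-stationary.

\begin{assumption}\label{ass:obj}
\textbf{(a)} $f(x_0)-\inf f\le\Delta$.
\textbf{(b)} Each $\nabla f_i$ is $L$-Lipschitz.
\textbf{(c)} For all $i$ and $x$, $\E_\xi\widetilde\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\E_\xi\|\widetilde\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

\subsection{Participation Framework}
In round $r\ge0$, client $i$ has a random weight $q_r^i\ge0$, which the server observes. The client participates if $q_r^i>0$, and may then make $I$ oracle calls. Window $m\ge0$ is the set of rounds $W_m=\{mP,\dots,(m+1)P-1\}$. Define
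\[
\bar q_m^i=\frac1P\sum_{r\in W_m}q_r^i,\qquad v_m^i=\bar q_m^i-\frac1N,\qquad
\Lambda_m^i=\frac{\frac1P\sum_{r\in W_{m'}}(q_r^i)^2}{(\bar q_{m'}^i)^2},
\]
where $m'$ is the last window before $m$ in which client $i$ participated. If there is none, set $\Lambda_m^i=1$, which is the smallest value the ratio can take. Let $\gQ_m$ be the $\sigma$-field generated by the weights before window $m$, and let $\gQ$ be generated by all weights.

\begin{assumption}\label{ass:part}
For all $r$, $m$, and $i$:
\textbf{(a)} $\sum_jq_r^j=1$ and $\sum_j(q_r^j)^2\le\rho^2$.
\textbf{(b)} $\E[\bar q_m^i\mid\gQ_m]=1/N$.
\textbf{(c)} $\mathbb P(\bar q_m^i>0\mid\gQ_m)\ge p>0$.
\textbf{(d)} The oracle samples are independent of each other and of $\gQ$.
\textbf{(e)} $\E\sum_j(v_m^j)^2\Lambda_m^j\le\rho^2$.
\end{assumption}

Parts (a)--(d) are Assumption 2 of \cite{CL}, with $p=p_{\text{sample}}$, and part (e) is their Equation 2. All are hypotheses of their main theorem. We do not use their Equation 1.

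To state sharper bounds, let $\omega\in[0,1]$ be a number such that, for all $m$ and all vectors $a_1,\dots,a_N$,
\begin{equation}\label{eq:omega}
\E\Big[\Big\|\sum_iv_m^ia_i\Big\|^2\,\Big|\,\gQ_m\Big]\le\frac\omega N\sum_i\|a_i\|^2.
\end{equation}
This is not a further assumption, because $\omega=1$ is always valid. Indeed, the left side is the conditional variance of $\sum_i\bar q_m^ia_i$. By Jensen's inequality it is at most $\E[\sum_i\bar q_m^i\|a_i\|^2\mid\gQ_m]=\frac1N\sum_i\|a_i\|^2$.

As in the analyses of \cite{CL,cheng}, control variates are initialized at $x_0$. For this purpose each client may make $PI$ oracle calls before round $0$. Remark \ref{rem:cold} shows how to replace this step by a number of ordinary rounds that does not depend on $\epsilon$.

\subsection{Specific Participation Patterns}\label{sec:patterns}

\textbf{Regularized Participation} \cite{wangji}. Here $\bar q_m^i=1/N$ almost surely. Thus $p=1$ and $\omega=0$, and Assumption \ref{ass:part}(e) is trivial.

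\textbf{Cyclic Participation} \cite{cho}. The clients form $\bar K$ groups of equal size. In round $r$, a fresh uniformly random set of $S$ clients from group $r\bmod\bar K$ participates, each with weight $1/S$. The case $\bar K=1$ is i.i.d.\ participation.

\textbf{Block-Cyclic Participation.} We also use a generalization in which clients arrive together and stay for several rounds. The clients form $n$ clusters of equal size, and the clusters form $\bar K$ groups of equal size. Time is divided into slots of $\tau$ rounds. For slot $k$, a fresh uniformly random set of $s$ clusters is drawn from group $k\bmod\bar K$. Their $S=sN/n$ clients have weight $1/S$ throughout the slot. Appendix \ref{app:patterns} verifies Assumption \ref{ass:part} and \eqref{eq:omega} with
\begin{equation}\label{eq:params}
P=\tau\bar K,\qquad\rho^2=\frac1S,\qquad p=\frac{s\bar K}n,\qquad\omega=\frac1{s\bar K}.
\end{equation}
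Cyclic participation is the case $\tau=1$, $n=N$.

\section{Algorithm and Analysis}\label{sec:alg}

\subsection{Algorithm Overview}
Dyadic SCAFFOLD (Algorithm \ref{alg:main}) takes $T$ gradient steps with step size $1/(2L)$. Clients use their oracle calls as minibatches at points chosen by the server. The other parameters are an integer depth $H\ge0$ and a real budget $B\ge1$.

The \emph{level} $\ell(t)$ of step $t$ is the largest $\ell\in\{0,\dots,H\}$ such that $2^\ell$ divides $t$. Steps of level $H$, including $t=0$, are \emph{anchors}. At an anchor, the server estimates $\nabla f(x_t)$ directly, using control variates $G^i$. Every other step has a \emph{parent} $\pi(t)=t-2^{\ell(t)}$. There the server estimates $\nabla f(x_t)-\nabla f(x_{\pi(t)})$ and adds the parent's estimate. Step $t$ lasts $b(t)$ windows, where
\begin{equation}\label{eq:schedule}
b_\ell=\Big\lceil B\big(2^{\ell/2}+2^{(3\ell-H)/2}\big)\Big\rceil,\qquad b(0)=b_0,\qquad b(t)=b_{\ell(t)}\quad(t\ge1).
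\end{equation}
A \emph{minibatch gradient} is an average of $J=\max\{1,\lfloor I/2\rfloor\}$ fresh stochastic gradients. A participating client computes and sends at most two of them per round, and only one if $H=0$. The limit of $I$ calls is therefore respected if $I\ge2$ or $H=0$.

\begin{algorithm}[t]
\caption{Dyadic SCAFFOLD}\label{alg:main}
\begin{algorithmic}[1]
\STATE For each $i$, set $G^i$ to the average of $P$ minibatch gradients of $f_i$ at $x_0$
\FOR{$t=0,\dots,T-1$}
\FOR{each of the next $b(t)$ windows $m$}
\STATE In each round $r\in W_m$, each participant $i$ sends a minibatch gradient $u_r^i$ at $x_t$ and, if $\ell(t)<H$, a minibatch gradient $\tilde u_r^i$ at $x_{\pi(t)}$
\IF{$\ell(t)=H$}
\STATE $Y_m\gets\frac1P\sum_{r\in W_m}\sum_iq_r^iu_r^i-\sum_iv_m^iG^i$
\ELSE
\STATE $Y_m\gets\frac1P\sum_{r\in W_m}\sum_iq_r^i(u_r^i-\tilde u_r^i)$
\ENDIF
\STATE For each $i$ with $\bar q_m^i>0$, set $G^i\gets\frac1{P\bar q_m^i}\sum_{r\in W_m}q_r^iu_r^i$
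\ENDFOR
\STATE $\bar Y_t\gets$ the average of $Y_m$ over these $b(t)$ windows
\STATE $g_t\gets\bar Y_t$ if $\ell(t)=H$, and $g_t\gets g_{\pi(t)}+\bar Y_t$ otherwise
\STATE $x_{t+1}\gets x_t-g_t/(2L)$
\ENDFOR
\STATE Return $\hat x$, chosen uniformly from $x_0,\dots,x_{T-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:obj} and \ref{ass:part} hold, and let $H=0$ if $I=1$. If
\begin{equation}\label{eq:Bcond}
B\ge\max\Big\{1,\ 7\omega2^H,\ \Big(\frac{16\,\omega}{p^22^H}\Big)^{1/3}\Big\},
\end{equation}
then Algorithm \ref{alg:main} uses at most $9BPT$ rounds, and
\[
\E\|\nabla f(\hat x)\|^2\le\frac{4\Delta L}T+\frac{30\rho^2\sigma^2}{BPI}.
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
Let Assumptions \ref{ass:obj} and \ref{ass:part} hold, and let $0<\epsilon^2\le2\Delta L$. For every $I\ge2$ there are $T,B,H$ for which Algorithm \ref{alg:main} finds an $\epsilon$-stationary point in
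\begin{equation}\label{eq:new}
R=\gO\left(\frac{\Delta L\rho^2\sigma^2}{I\epsilon^4}+\frac{\Delta LP}{\epsilon^2}\Big(1+\sqrt{\frac\omega p}\Big)\right)
\le\gO\left(\frac{\Delta L\rho^2\sigma^2}{I\epsilon^4}+\frac{\Delta LP}{\sqrt p\,\epsilon^2}\right)
\end{equation}
rounds. For $I=1$, the first bound holds with $(\omega/p^2)^{1/3}$ in place of $\sqrt{\omega/p}$.
\end{corollary}

The restriction on $\epsilon$ loses nothing, since $\|\nabla f(x_0)\|^2\le2\Delta L$.

For the lower bound, an \emph{$R$-round algorithm} is any procedure of the following form, defined for every dimension $d$, with $x_0=0$. In an initialization round, each client makes at most $PI$ oracle calls. In each of the next $R$ rounds, each participant makes at most $I$ calls. A client's query point may be any measurable function of a shared random seed, the entire participation schedule, all answers from earlier rounds, and that client's own earlier answers in the current round. The output may be any measurable function of the seed, the schedule, and all answers. This class contains the algorithms in Table \ref{tab:complexity}, up to the size of their initial batches.

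\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Consider block-cyclic participation with $N\ge2$, where $\bar K\ge2$ or $\tau=1$. Let $I\ge1$ and $\Delta L\ge CN\epsilon^2$. If an $R$-round algorithm finds an $\epsilon$-stationary point on every instance satisfying Assumption \ref{ass:obj}, then
\[
R\ge c\left(\frac{\Delta L\rho^2\sigma^2}{I\epsilon^4}+\frac{\Delta LP}{\epsilon^2}\Big(1+\sqrt{\frac\omega p}\Big)\right),
\]
where $P,\rho,p,\omega$ are given by \eqref{eq:params}.
\end{theorem}

\textbf{Reduced Communication with Linear Speedup.} For $\sigma>0$ and small $\epsilon$, choose $I$ to balance the two terms in the last bound of \eqref{eq:new}. Then $R=\gO(\Delta LPp^{-1/2}\epsilon^{-2})$ and $RI=\gO(\Delta L\rho^2\sigma^2\epsilon^{-4})$. The iteration complexity is that of \cite{CL}, and the number of rounds is smaller by a factor of $1/\sqrt p$. Neither depends on heterogeneity.

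\textbf{Optimality.} Take $s=1$ and $\bar K=2$ in Theorem \ref{thm:lower}. Then $\omega=1/2$, and $P=2\tau$, $p=2/n$, and $\rho^2=1/S$ can be varied independently. So the last bound of \eqref{eq:new} cannot be improved as a function of the parameters used in \cite{CL}.

\subsection{Application to Participation Patterns}

\textbf{Regularized Participation.} Since $\omega=0$, Corollary \ref{cor:upper} gives the same bound as \cite{CL}. Block-cyclic participation with $s\bar K=n$ is regularized, so Theorem \ref{thm:lower} shows that their bound was already optimal in this case.

\textbf{Cyclic Participation.} By \eqref{eq:params}, $P\sqrt{\omega/p}=\sqrt N/S$. For $N,I\ge2$ and $\Delta L\ge CN\epsilon^2$, the minimax number of rounds is therefore
\[
\Theta\left(\frac{\Delta L\sigma^2}{SI\epsilon^4}+\frac{\Delta L}{\epsilon^2}\Big(\bar K+\frac{\sqrt N}S\Big)\right).
\]
The costs of periodicity and of partial participation add. In particular, cyclic participation is no harder than i.i.d.\ participation as long as $\bar K\le\sqrt N/S$. The second term improves on \eqref{eq:old} by a factor of order $\min\{\sqrt N,N/(S\bar K)\}$. For $I=1$, our upper bound holds with $N^{2/3}$ in place of $\sqrt N$.

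\textbf{I.i.d.\ Participation.} With $\bar K=1$, we improve the factor $1+N^{2/3}/S$ of \cite{cheng} to $1+\sqrt N/S$. Taking also $S=1$ and $I=2$ shows that a finite sum with noisy component gradients can be solved with $\gO(N+\sqrt N\Delta L\epsilon^{-2}+\Delta L\sigma^2\epsilon^{-4})$ oracle calls, initialization included. Noisy finite sums are listed as an open direction in \cite{peng}.

\subsection{Proof Sketch}
The following informal calculation explains the schedule \eqref{eq:schedule}. Suppose that every step has length about $\epsilon/L$, and let $\nu\approx\rho^2\sigma^2/(PI)$ be the variance of the gradient noise in one window. A difference at level $\ell$ spans $2^\ell$ steps, so its estimate has variance about $(\nu+\omega4^\ell\epsilon^2)/b_\ell$. It is needed at most once every $2^\ell$ steps, and each $g_t$ contains at most one term from each level. The variance of $g_t$ and the average number of windows per step are thus about
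\[
\sum_{\ell=0}^H\frac{\nu+\omega4^\ell\epsilon^2}{b_\ell}\qquad\text{and}\qquad\sum_{\ell=0}^H\frac{b_\ell}{2^\ell}.
\]
This is an allocation problem of the kind that arises in multilevel Monte Carlo \cite{giles}. Gradient noise is expensive at the bottom of the tree, and client sampling is expensive at the top. The two terms of $b_\ell$ serve these two ends, and all resulting sums are geometric. The variance is $\gO((\nu+\omega2^H\epsilon^2)/B)$ at a cost of $\gO(B)$ windows per step. The control variates are fresh enough if consecutive anchors are about $1/p$ windows apart, that is, if $B2^H\gtrsim1/p$. Together with $B\gtrsim\omega2^H$, this leads to $B\approx\sqrt{\omega/p}$.

For the lower bound, we give the clients $a$ different types and build a chain whose links are blocks of $a$ hidden directions. A client of type $i$ can discover only direction $i$ of the current block, and the next block is invisible until more than half of the current one is known. The local objectives are $\gO(\sqrt a)$-smooth before scaling, so the chain can have about $\Delta L/(\sqrt a\,\epsilon^2)$ blocks. Taking $a=2$ and $a=n$ gives the two communication terms.

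\section{Conclusion}\label{sec:conclusion}
Under periodic participation, the number of rounds needs to grow only as $p^{-1/2}$, and this is compatible with linear speedup and arbitrary heterogeneity. For i.i.d.\ and cyclic participation with $I\ge2$, our bounds determine the round complexity up to a universal constant once $\epsilon$ is small.

\textbf{Limitations.} For $I=1$ our upper and lower bounds do not always match. The lower bound uses a high dimension and concerns block-cyclic patterns; other patterns with the same parameters may be easier. Like \cite{CL}, we require a known window length and equal expected weights, and our parameters depend on problem constants. We report no experiments, and worst-case optimality does not rule out a benefit from local steps when clients are similar.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

\subsection{Preliminary Definitions}
The assignment of windows to steps is deterministic. Let $m(t)$ be the first window of step $t$. Let $\gF_m$ be generated by $\gQ_m$ and all oracle samples before window $m$, including those of the initialization. By Assumption \ref{ass:part}(d), the weights of window $m$ have the same conditional law given $\gF_m$ as given $\gQ_m$. Hence Assumption \ref{ass:part}(b)--(c) and \eqref{eq:omega} hold conditionally on $\gF_m$, and the vectors in \eqref{eq:omega} may be $\gF_m$-measurable.

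Let $G_m^i$ be the value of $G^i$ at the start of window $m$. All gradients averaged in $G_m^i$ were taken at a single point, which we call $y_m^i$. If window $m$ belongs to step $t$, then $x_0,\dots,x_t$, $g_0,\dots,g_{t-1}$, $G_m^i$, and $y_m^i$ are $\gF_m$-measurable. They have finite second moments, by induction and Assumption \ref{ass:obj}. For $0\le t<T$, define
\begin{gather*}
e_t=g_t-\nabla f(x_t),\qquad d_t=\big(\E\|x_{t+1}-x_t\|^2\big)^{1/2},\qquad
z_t=\Big(\frac1N\sum_i\E\|x_t-y_{m(t)}^i\|^2\Big)^{1/2},\\
\mu_t=\begin{cases}\nabla f(x_t),&\ell(t)=H,\\ \nabla f(x_t)-\nabla f(x_{\pi(t)}),&\ell(t)<H,\end{cases}
\qquad D=\sum_{t<T}d_t^2,\qquad\nu=\frac{\rho^2\sigma^2}{JP}.
\end{gather*}

We use one fact about gradient noise. Let $\zeta_1,\zeta_2,\dots$ be the errors of the minibatch gradients, in the order in which they are computed. Conditionally on $\gQ$, they are martingale differences with second moments at most $\sigma^2/J$. So for bounded $\gQ$-measurable coefficients $c_k$,
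\begin{equation}\label{eq:noise}
\E\Big[\Big\|\sum_kc_k\zeta_k\Big\|^2\,\Big|\,\gQ\Big]\le\frac{\sigma^2}J\sum_kc_k^2.
\end{equation}
We also use $\sum_{k\ge0}2^{-k/2}<3.5$.

\subsection{Proofs}

\begin{lemma}\label{lem:rounds}
Algorithm \ref{alg:main} uses at most $9BT$ windows.
\end{lemma}
\begin{proof}
Step $0$ uses $b_0\le3B$ windows. At most $(T-1)2^{-\ell}$ of the steps $1,\dots,T-1$ have level $\ell$, and
\[
\sum_{\ell=0}^H2^{-\ell}b_\ell\le\sum_{\ell=0}^H\big(B2^{-\ell/2}+B2^{-(H-\ell)/2}+2^{-\ell}\big)\le7B+2\le9B.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:window}
If window $m$ belongs to step $t$, then $\E[Y_m\mid\gF_m]=\mu_t$ and
\[
\E\|Y_m-\mu_t\|^2\le\begin{cases}3\nu+2\omega L^2z_t^2,&\ell(t)=H,\\2\nu+\omega L^2\,\E\|x_t-x_{\pi(t)}\|^2,&\ell(t)<H.\end{cases}
\]
\end{lemma}
\begin{proof}
Put $a_i=\nabla f_i(x_t)-G_m^i$ if $\ell(t)=H$, and $a_i=\nabla f_i(x_t)-\nabla f_i(x_{\pi(t)})$ otherwise. In both cases $a_i$ is $\gF_m$-measurable and
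\[
Y_m-\mu_t=\zeta+\sum_iv_m^ia_i,
\]
where $\zeta$ is the sum of the minibatch errors of window $m$ with coefficients $\pm q_r^i/P$. The vector $\zeta$ has mean zero given $\gF_m$ and $\gQ$. The second term is determined by $\gF_m$ and $\gQ$, and has mean zero given $\gF_m$ by Assumption \ref{ass:part}(b). This proves the first claim and shows that the two terms are orthogonal in $L^2$. By \eqref{eq:noise} and Assumption \ref{ass:part}(a), $\E\|\zeta\|^2$ is at most $\nu$ if $\ell(t)=H$, and at most $2\nu$ otherwise.

If $\ell(t)<H$, then $\|a_i\|\le L\|x_t-x_{\pi(t)}\|$, and \eqref{eq:omega} finishes the proof.

If $\ell(t)=H$, write $a_i=a_i'-a_i''$ with $a_i'=\nabla f_i(x_t)-\nabla f_i(y_m^i)$ and $a_i''=G_m^i-\nabla f_i(y_m^i)$. The point $y_m^i$ equals $y_{m(t)}^i$ or $x_t$, so \eqref{eq:omega} gives
\[
\E\Big\|\sum_iv_m^ia_i'\Big\|^2\le\omega L^2z_t^2.
\]
The vector $a_i''$ is a combination of minibatch errors of client $i$. Its coefficients are $q_r^i/(P\bar q_{m'}^i)$ for $r\in W_{m'}$, where $m'$ is the last earlier window in which $i$ participated. If there is no such window, it has $P$ coefficients equal to $1/P$. In either case the coefficients are $\gQ$-measurable and their squares sum to $\Lambda_m^i/P$. By \eqref{eq:noise} and Assumption \ref{ass:part}(e),
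\[
\E\Big\|\sum_iv_m^ia_i''\Big\|^2\le\frac{\sigma^2}{JP}\,\E\sum_i(v_m^i)^2\Lambda_m^i\le\nu.
\]
Hence $\E\|\sum_iv_m^ia_i\|^2\le2\omega L^2z_t^2+2\nu$.
\end{proof}

\begin{lemma}\label{lem:stale}
Let $Z=\big(\sum_{t<T:\,\ell(t)=H}z_t^2\big)^{1/2}$. Then
\[
Z^2\le\Big(2\cdot2^H+\frac8{p^2B^22^H}\Big)D.
\]
\end{lemma}
\begin{proof}
Let window $m$ belong to step $t$, of any level. Then $y_{m+1}^i=x_t$ if $\bar q_m^i>0$, and $y_{m+1}^i=y_m^i$ otherwise. By Assumption \ref{ass:part}(c),
\[
\E\big[\|x_t-y_{m+1}^i\|^2\mid\gF_m\big]\le(1-p)\|x_t-y_m^i\|^2.
\]
Step $t$ has at least $B$ windows, so $\frac1N\sum_i\E\|x_t-y_{m(t+1)}^i\|^2\le e^{-pB}z_t^2$. Minkowski's inequality gives $z_{t+1}\le e^{-pB/2}z_t+d_t$. For consecutive anchors, this yields
\[
z_{(k+1)2^H}\le\theta z_{k2^H}+\delta_k,\qquad\theta=e^{-pB2^H/2},\qquad\delta_k=\sum_{t=k2^H}^{(k+1)2^H-1}d_t.
\]
We have $z_0=0$, and $\sum_k\delta_k^2\le2^HD$ by Cauchy--Schwarz. The triangle inequality for sequences indexed by $k$ gives $Z\le\theta Z+(2^HD)^{1/2}$. Since $(1-e^{-u})^{-1}\le1+1/u$ for $u>0$,
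\[
Z^2\le\Big(1+\frac2{pB2^H}\Big)^22^HD\le\Big(2+\frac8{p^2B^24^H}\Big)2^HD.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:error}
The estimation errors satisfy
\[
\sum_{t<T}\E\|e_t\|^2\le\frac{10\nu T}B+\omega L^2\Big(\frac{7\cdot2^H}B+\frac{16}{p^2B^32^H}\Big)D.
\]
\end{lemma}
\begin{proof}
Let $\mathcal P(t)=\{t,\pi(t),\pi(\pi(t)),\dots\}$ be the path from $t$ to the first anchor reached. The map $\pi$ clears the lowest nonzero binary digit. Therefore $\mathcal P(t)$ has at most one step of each level, and $u\in\mathcal P(t)$ implies $u\le t<u+2^{\ell(u)}$. By the definition of $g_t$,
\[
e_t=\sum_{u\in\mathcal P(t)}\frac1{b(u)}\sum_{m\text{ in step }u}(Y_m-\mu_u).
\]
The summands come from distinct windows, so by Lemma \ref{lem:window} they are martingale differences with respect to $(\gF_m)$, and their second moments add. We bound separately the three kinds of terms that Lemma \ref{lem:window} produces.

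\emph{Gradient noise.} Every anchor has $b(u)\ge B$, and $b_\ell\ge B2^{\ell/2}$. So the terms containing $\nu$ contribute to each $\E\|e_t\|^2$ at most
\[
\frac{3\nu}B+\sum_{\ell<H}\frac{2\nu}{B2^{\ell/2}}\le\frac{10\nu}B.
\]

\emph{Client sampling below level $H$.} A step $u$ of level $\ell<H$ lies on at most $2^\ell$ paths, and $\E\|x_u-x_{\pi(u)}\|^2\le2^\ell\sum_{t=\pi(u)}^{u-1}d_t^2$. The intervals $[\pi(u),u)$ are disjoint for distinct $u$ of the same level. Using $b_\ell\ge B2^{(3\ell-H)/2}$, the total contribution to $\sum_t\E\|e_t\|^2$ is at most
\[
\sum_{\ell<H}\frac{\omega L^24^\ell}{b_\ell}D\le\frac{\omega L^22^H}BD\sum_{\ell<H}2^{-(H-\ell)/2}\le\frac{3\omega L^22^H}BD.
\]

\emph{Stale control variates.} An anchor lies on at most $2^H$ paths. We have $z_0=0$, and every other anchor has $b(u)=b_H\ge B2^H$. By Lemma \ref{lem:stale}, the total contribution is at most
\[
\frac{2\omega L^2}BZ^2\le\omega L^2\Big(\frac{4\cdot2^H}B+\frac{16}{p^2B^32^H}\Big)D.
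\]
Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemma \ref{lem:rounds} bounds the number of rounds. By smoothness and $x_{t+1}-x_t=-g_t/(2L)$,
\begin{align*}
4L\big(f(x_{t+1})-f(x_t)\big)&\le-2\langle\nabla f(x_t),g_t\rangle+\tfrac12\|g_t\|^2\\
&=\|e_t\|^2-\|\nabla f(x_t)\|^2-2L^2\|x_{t+1}-x_t\|^2.
\end{align*}
Take expectations and sum over $t$. Under \eqref{eq:Bcond}, the coefficient of $D$ in Lemma \ref{lem:error} is at most $2L^2$, so
\[
\sum_{t<T}\E\|\nabla f(x_t)\|^2\le4\Delta L+\sum_{t<T}\E\|e_t\|^2-2L^2D\le4\Delta L+\frac{10\nu T}B.
\]
Divide by $T$ and use $J\ge I/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
For $I\ge2$, set
\[
T=\Big\lceil\frac{8\Delta L}{\epsilon^2}\Big\rceil\le\frac{10\Delta L}{\epsilon^2},\qquad
B=\max\Big\{1,\ 7\sqrt{\frac\omega p},\ \frac{60\rho^2\sigma^2}{PI\epsilon^2}\Big\}.
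\]
If $\omega=0$, take $H=0$. Otherwise $0<\omega p\le1$, and we can choose $H\ge0$ with $\frac12(\omega p)^{-1/2}<2^H\le(\omega p)^{-1/2}$. Then
\[
7\omega2^H\le7\sqrt{\omega/p}\le B,\qquad\frac{16\omega}{p^22^H}\le32(\omega/p)^{3/2}\le B^3,
\]
so \eqref{eq:Bcond} holds. Theorem \ref{thm:upper} gives $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$ and $R\le90BP\Delta L/\epsilon^2$, which is \eqref{eq:new}.

For $I=1$, take $H=0$ and replace $\sqrt{\omega/p}$ by $(\omega/p^2)^{1/3}$ in the definition of $B$. Since $\omega\le(\omega/p^2)^{1/3}$, condition \eqref{eq:Bcond} holds again.
\end{proof}

\begin{remark}[Starting without initialization]\label{rem:cold}
Fix $\delta\in(0,1)$. Replace the first line of Algorithm \ref{alg:main} by $G^i=0$, followed by $m_0=\lceil p^{-1}\log(N/\delta)\rceil$ windows in which participants only update $G^i$ at $x_0$. Let $\mathcal E$ be the event that every client appears in these windows. Assumption \ref{ass:part}(c) gives $\mathbb P(\mathcal E)\ge1-N(1-p)^{m_0}\ge1-\delta$. On $\mathcal E$ we have $y_{m_0}^i=x_0$ for all $i$. Moreover, $\mathcal E$ belongs to $\gQ$ and to every $\gF_m$ with $m\ge m_0$. The proofs above therefore apply with each unconditional expectation $\E[\,\cdot\,]$ replaced by $\E[\mathbf 1_{\mathcal E}\,\cdot\,]$. They give $\E[\mathbf 1_{\mathcal E}\|\nabla f(\hat x)\|^2]\le\epsilon^2$ at the cost of $Pm_0$ additional rounds.
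\end{remark}

\section{Proofs for Specific Participation Patterns}\label{app:patterns}
We verify \eqref{eq:params} for block-cyclic participation. In every round, $S$ clients have weight $1/S$, so Assumption \ref{ass:part}(a) holds with $\rho^2=1/S$. A window of $P=\tau\bar K$ rounds contains one slot for each group, and draws in different slots are independent. A client is drawn in its group's slot with probability $p=s\bar K/n=S\bar K/N$, in which case $\bar q_m^i=1/(S\bar K)$. This gives (b) and (c). The draws are independent of the oracle samples, which is (d).

For (e), note that $\Lambda_m^i=\bar K$ if client $i$ has participated before, and $\Lambda_m^i=1$ otherwise. Hence
\[
\sum_i(v_m^i)^2\Lambda_m^i\le\bar K\Big(\sum_i(\bar q_m^i)^2-\frac1N\Big)\le\bar K\cdot\frac1{S\bar K}=\rho^2.
\]

For \eqref{eq:omega}, let $\bar a_j$ be the mean of $a_i$ over cluster $j$. Then $\sum_i\bar q_m^ia_i$ is the average of $\bar K$ independent sample means, each over $s$ of the vectors $\bar a_j$ drawn without replacement from one group. The variance of such a mean is at most its variance under sampling with replacement. So the left side of \eqref{eq:omega} is at most
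\[
\frac1{\bar K^2}\sum_k\frac1s\cdot\frac{\bar K}n\sum_{j\text{ in group }k}\|\bar a_j\|^2
=\frac1{s\bar K}\cdot\frac1n\sum_j\|\bar a_j\|^2\le\frac1{s\bar K}\cdot\frac1N\sum_i\|a_i\|^2.
\]
Thus $\omega=1/(s\bar K)$ is valid, and
\begin{equation}\label{eq:factor}
P\big(1+\sqrt{\omega/p}\big)=P+\tau\sqrt n/s.
\end{equation}

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Preliminary Definitions}
The notation introduced here is local to this appendix. Fix nondecreasing $C^\infty$ functions $\phi:\R\to[0,4]$ and $\psi:\R\to[0,1]$ with compactly supported derivatives, such that
\[
\phi(u)=2+u\ \text{ for }|u|\le1,\qquad\psi(u)=0\ \text{ for }u\le\tfrac12,\qquad\psi(u)=1\ \text{ for }u\ge\tfrac34.
\]
Let $a,M\ge2$ be integers. For $w\in\R^a$ and $i\in[a]$, define
\begin{gather*}
y(w)=\frac1a\sum_{k=1}^a\psi(\sqrt a\,w_k),\qquad\gamma(w)=\psi(y(w)),\qquad h(w)=\frac1a\sum_{k=1}^a\phi(\sqrt a\,w_k),\\
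h_i(w)=h(w)+\sqrt a\,\phi(w_i)-\frac1{\sqrt a}\sum_{k=1}^a\phi(w_k).
\end{gather*}
Note that $\frac1a\sum_ih_i=h$. For $z=(z_1,\dots,z_M)\in(\R^a)^M$, with the convention $\gamma(z_0)=1$, let
\[
F_i(z)=-\sum_{j=1}^M\gamma(z_{j-1})h_i(z_j),\qquad F(z)=\frac1a\sum_{i=1}^aF_i(z)=-\sum_{j=1}^M\gamma(z_{j-1})h(z_j).
\]
We call $z_j$ the $j$th \emph{block}, and we call a coordinate \emph{small} if its absolute value is less than $1/(2\sqrt a)$.

Let $U\in\R^{d\times Ma}$ have orthonormal columns $U_\alpha$, indexed by $\alpha\in[M]\times[a]$. For a radius $\varrho>0$, put
\[
\chi(x)=1-\psi\big(\|x\|^2/\varrho^2\big),\qquad\hat F_i(x)=\chi(x)F_i(U^\top x)+\tfrac14\|x\|^2,\qquad\hat F=\frac1a\sum_i\hat F_i.
\]

\subsection{Proofs}

\begin{lemma}\label{lem:hard}
There are a universal constant $C_0$ and a radius $\varrho$ depending only on $a$ and $M$, such that for all $d$ and $U$:
\textbf{(a)} each $\hat F_i$ is $C_0\sqrt a$-smooth;
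\textbf{(b)} $\hat F(0)-\inf\hat F\le4M$;
\textbf{(c)} $\|\nabla\hat F(x)\|\ge1/4$ if $\|x\|>\varrho$ or if all coordinates in block $M$ of $U^\top x$ are small.
\end{lemma}
\begin{proof}
(a) The gradients of $y$ and $h$ have $a$ entries of size $\gO(1/\sqrt a)$, and their Hessians are diagonal with entries of size $\gO(1)$. So the values, gradients, and Hessians of $y$, $\gamma$, and $h$ have norm $\gO(1)$, where Hessians are measured in operator norm. Those of $h_i$ have norm $\gO(\sqrt a)$. By the product rule, each summand of $F_i$ has a Hessian of norm $\gO(\sqrt a)$. The summands with even $j$ depend on disjoint sets of coordinates, as do those with odd $j$. Hence $\|\nabla^2F_i\|=\gO(\sqrt a)$, uniformly in $M$.

Both $|F_i|$ and $\|\nabla F_i\|$ are $\gO(M\sqrt a)$. Also $\|\nabla\chi\|=\gO(1/\varrho)$ and $\|\nabla^2\chi\|=\gO(1/\varrho^2)$, uniformly in $d$. The product rule gives (a) for every $\varrho\ge M$.

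(b) Since $-4M\le F\le0$ and $0\le\chi\le1$, we have $\hat F(0)\le0$ and $\hat F\ge-4M$.

(c) If $\|x\|\ge\varrho/\sqrt2$, then $\|\nabla\hat F(x)\|\ge\varrho/(2\sqrt2)-\gO(M\sqrt a)$. Fix $\varrho\ge M$ large enough that this is at least $1/4$.

Now let $\|x\|<\varrho/\sqrt2$, so that $\chi=1$ near $x$. Put $z=U^\top x$. By hypothesis $y(z_M)=0$. Let $j\ge1$ be the first index with $y(z_j)<3/4$. Then $\gamma(z_{j-1})=1$, and more than $a/4$ indices $k$ satisfy $u_k:=\sqrt a\,z_{j,k}<3/4$. Since $h\ge0$ and $\gamma$ is nondecreasing in each coordinate, the term $-\gamma(z_j)h(z_{j+1})$, if present, has a nonpositive derivative in $z_{j,k}$. For each such $k$ we obtain
\[
\langle U_{j,k},\nabla\hat F(x)\rangle\le\frac{-\phi'(u_k)+u_k/2}{\sqrt a}\le-\frac1{2\sqrt a}.
\]
The last inequality uses $\phi'(u_k)=1$ if $u_k\ge-1$, and $\phi'(u_k)\ge0$ if $u_k<-1$. The columns of $U$ are orthonormal, so $\|\nabla\hat F(x)\|^2\ge\frac a4\cdot\frac1{4a}=\frac1{16}$.
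\end{proof}

For $j\in[M]$ and $A\subset[a]$, let $\gK(j,A)=([j-1]\times[a])\cup(\{j\}\times A)$. Let $\Pi_\gK$ be the projection that sets all coordinates outside $\gK$ to zero.

\begin{lemma}\label{lem:hide}
Let $i\in A$, $|A|\le a/2$, and $\gK=\gK(j,A)$. On the open set where all coordinates outside $\gK$ are small, $F_i=F_i\circ\Pi_\gK$. In particular, the two functions have the same gradient there.
\end{lemma}
\begin{proof}
The set is mapped into itself by $\Pi_\gK$. On it, $y(z_j)\le|A|/a\le1/2$ and $y(z_{j'})=0$ for $j'>j$. So $\gamma(z_{j'})=0$ for $j'\ge j$, and only the first $j$ summands of $F_i$ remain. They involve coordinates outside $\gK$ only through $h_i(z_j)$. A coordinate $k\notin A$ is different from $i$, so its contribution to $h_i(z_j)$ is
\[
\frac1a\big(2+\sqrt a\,z_{j,k}\big)-\frac1{\sqrt a}\big(2+z_{j,k}\big)=\frac2a-\frac2{\sqrt a},
\]
which does not depend on $z_{j,k}$.
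\end{proof}

\begin{lemma}\label{lem:phases}
Let $a\ge2$. Assign types in $[a]$ to at least two thirds of the clients, with equally many clients of each type. Suppose that the $R$ rounds are divided deterministically into $\Phi$ intervals, called phases, each of which either is a single round or almost surely has participants of at most $a/2$ types. If an $R$-round algorithm finds an $\epsilon$-stationary point on every instance with exact gradients that satisfies Assumption \ref{ass:obj}, then
\[
\Phi+2\ge\frac{\Delta L}{576\,C_0\sqrt a\,\epsilon^2}.
\]
\end{lemma}
\begin{proof}
Set $M=\Phi+2$, $\kappa=L/(C_0\sqrt a)$, and $\lambda=12\epsilon/\kappa$. Give each client of type $i$ the objective $\kappa\lambda^2\hat F_i(x/\lambda)$, and give each client without a type the zero function. All oracles are exact. Then $f(x)=\beta\kappa\lambda^2\hat F(x/\lambda)$ for some $\beta\in[2/3,1]$. By Lemma \ref{lem:hard}, every local objective is $L$-smooth and
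\begin{equation}\label{eq:gap}
f(0)-\inf f\le4M\kappa\lambda^2=576\,C_0M\sqrt a\,\epsilon^2/L.
\end{equation}
We will show that the algorithm fails for some $d$ and $U$. The right side of \eqref{eq:gap} must then exceed $\Delta$, which is the claim. From now on we divide all query points and the output by $\lambda$. We may assume that every client makes all the calls it is allowed.

Draw $U$ uniformly among matrices with orthonormal columns, independently of the seed and the schedule, and condition on the seed and the schedule. Call the initialization round phase $1$, and number the other phases $2,\dots,M-1$. To a query made in phase $j$ by a client of type $i$, attach the set $\gK=\gK(j,A)$. Here $A=\{i\}$ if the phase is a single round or the initialization, and otherwise $A$ is the set of types that participate in the phase. In both cases $i\in A$ and $|A|\le a/2$. To the output, attach $\gK=[M-1]\times[a]$. None of these sets depends on $U$.

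Consider a \emph{surrogate run}, in which each such query is answered with $F_i\circ\Pi_\gK$ in place of $F_i$ in the definition of $\hat F_i$. A surrogate answer depends only on the query point and on the columns $(U_\alpha)_{\alpha\in\gK}$. We claim that in this run, each query point of a typed client is a function of the columns in its own attached set, and likewise for the output. This follows by induction over the queries. Answers from phases before $j$ involve only blocks $1,\dots,j-1$. Within a single round, a client sees only its own answers. Within a longer phase, all queries have the same attached set. Clients without a type always receive zero.

Let $x$ be one of these points, let $\gK$ be its set, and let $\alpha\notin\gK$. Given the columns in $\gK$, the point $x$ is fixed and $U_\alpha$ is uniform on the unit sphere of a subspace of dimension at least $d-Ma$. By Chebyshev's inequality,
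\[
\mathbb P\Big(\|x\|\le\varrho\ \text{ and }\ |\langle U_\alpha,x\rangle|\ge\frac1{2\sqrt a}\Big)\le\frac{4a\varrho^2}{d-Ma}.
\]
There are at most $NI(P+R)+1$ points and $Ma$ columns. Choose $d$ so large that the union bound is at most $1/2$. Then with probability at least $1/2$, each of these points either has norm greater than $\varrho$, or has all coordinates of $U^\top x$ outside its attached set small.

On this event, each surrogate answer equals the true answer at the same point. In the first case this holds because $\chi$ vanishes near $x$, and in the second case by Lemma \ref{lem:hide}. By induction the true run coincides with the surrogate run. Lemma \ref{lem:hard}(c) applies to the output, so the gradient of $f$ at the unscaled output has norm at least $\beta\kappa\lambda/4\ge2\epsilon$. Its expected squared norm over $U$, the seed, and the schedule is at least $2\epsilon^2$. The same holds for some fixed $U$, and the algorithm fails on that instance.
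\end{proof}

For the noise term we use the following published result.

\begin{lemma}[Arjevani et al.\ {\cite[Theorem 3]{arjevani}}]\label{lem:arj}
There are universal constants $c',c''>0$ such that the following holds for $\epsilon^2\le c'\Delta L$. Consider a randomized algorithm that queries a stochastic gradient oracle sequentially. Suppose that its $Q$th query point $x$ satisfies $\E\|\nabla f(x)\|\le\epsilon$ in every dimension, for every $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ and every unbiased oracle with variance at most $\sigma^2$. Then $Q\ge c''\Delta L\sigma^2/\epsilon^4$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $X=\Delta L/\epsilon^2\ge CN$. For $2\le a\le N$ we have $X/\sqrt a\ge C$. So if $C$ is large enough, the conclusion of Lemma \ref{lem:phases} implies
\begin{equation}\label{eq:phases}
\Phi-2\ge c_1X/\sqrt a
\end{equation}
for a universal $c_1>0$. By \eqref{eq:factor}, it suffices to bound $R$ from below by a constant multiple of each of $PX$, $\tau\sqrt nX/s$, and $X\sigma^2/(SI\epsilon^2)$.

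\emph{The term $PX$.} Take $a=2$. If $\bar K=1$, then $\tau=P=1$. Give each type to $\lfloor N/2\rfloor$ clients and let every round be a phase. If $\bar K\ge2$, give type $1$ to the first $\lfloor\bar K/2\rfloor$ groups and type $2$ to the next $\lfloor\bar K/2\rfloor$ groups. Split each window into two phases after its first $\lfloor\bar K/2\rfloor$ slots, so that only one type participates in each phase. In both cases at least two thirds of the clients have a type, and $\Phi\le2R/P+2$. By \eqref{eq:phases}, $R\ge c_1PX/(2\sqrt2)$.

\emph{The term $\tau\sqrt nX/s$.} If $s>n/2$, then $\tau\sqrt n/s\le2P$ and the previous bound suffices. Otherwise take $a=n\ge2$, and let the type of a client be its cluster. Let each phase consist of $\lfloor n/(2s)\rfloor\ge n/(4s)$ slots, the last phase possibly being shorter. At most $n/2$ types participate in a phase, and $\Phi\le4sR/(\tau n)+1$. By \eqref{eq:phases}, $R\ge c_1\tau\sqrt nX/(4s)$.

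\emph{The noise term.} Give all clients the same objective and the same oracle. A sequential algorithm can then draw the schedule itself, simulate the federated algorithm, and query its output, using $Q=RSI+NPI+1$ queries. For large $C$, Jensen's inequality and Lemma \ref{lem:arj} give $Q\ge c''X\sigma^2/\epsilon^2$. For large $C$ the first bound also gives $R\ge NP$, so $Q\le3RSI$. Hence $R\ge c''X\sigma^2/(3SI\epsilon^2)$.
\end{proof}

\end{document}
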